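# The Memory Needed to Find a Largest Tile in a Data Stream

Claude

*Autonomous unpublished manuscript*

**Abstract.** The area of an itemset counts the database entries that it covers, and a largest tile maximizes this count. We determine, nearly exactly, how much memory is needed to approximate a largest tile over a sliding window. Let the window hold $w$ transactions, each with at most $m$ items out of $d$. A sampling algorithm gives a $(1+\varepsilon)$-approximation, for any fixed $\varepsilon>0$, with $m\cdot\min(w,dm)$ bits up to logarithmic factors. Its updates are fast, but its queries take exponential time. Our main result is a nearly matching lower bound. For every $\delta>0$ there is $c>0$ such that, for large $m$, $w\ge m$ and $m\le d\le 2^{m^c}$, approximating the largest area within a factor $m^c$ in $p$ passes requires $m^{1-\delta}\min(w,dm)/p$ bits. This holds for randomized algorithms with unlimited time, even on i.i.d. transactions. For unrestricted transactions and $w\ge d^2$, the memory is therefore essentially cubic in $d$. We also show that reporting *two* large closed tiles in one pass over an arbitrary stream requires memory linear in $w$, up to exponentially long windows.

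## 1 Introduction

Pattern mining is most useful when it returns a few patterns that account for much of the data. Geerts, Goethals and Mielikäinen [10] proposed ranking itemsets by *area*, the product of size and frequency. A largest tile is an all-ones submatrix with the most entries, or equivalently a maximum edge biclique.

Lam, Pei, Prado, Jeudy and Fromont [14] brought this problem to sliding windows. The summary kept by their exact algorithm grows quickly with the window. Their approximate algorithm keeps a smaller summary in experiments and has error bounds for i.i.d. transactions, but no guarantee on its size. This leaves a basic question: how small can a summary be, and how much do approximation and the i.i.d. assumption help?

In this paper we answer the question for the largest tile. Suppose there are $d$ items, each transaction has at most $m$ of them, and the window has size $w$. Section 4 gives a sampling algorithm for arbitrary streams. It achieves any fixed accuracy with $m\cdot\min(w,dm)$ bits, up to logarithmic factors.

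Section 5 shows that this is essentially optimal. For every $\delta>0$ there is $c>0$ such that, for large $m$, $w\ge m$ and $m\le d\le2^{m^c}$, any $m^c$-approximation with $p$ passes and $M$ bits satisfies
$$pM\ \ge\ m^{1-\delta}\min(w,dm).$$
The bound is unconditional. It holds for i.i.d. transactions, and it holds even if the algorithm only estimates the area.

Consider the case $m=d$. For windows between $d$ and $d^2$, no summary is much smaller than the window itself. For longer windows, the requirement stays near $d^3$ bits, although a tile takes only $d$ bits to write down.

The obstacle to such a bound is that area rewards thin tiles. In a dense random matrix, a single column has greater area than a small planted biclique. We instead pack about $d^2$ overlapping hard instances, each of size about $d\times d$, into a matrix with about $d^2$ rows. Each instance costs about $d$ bits. The main step is to ensure that their overlaps create no unintended large tile (Lemma 1).

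Finally, Section 5.5 considers the top-$k$ problem of [14] for $k\ge2$. Because the reported itemsets must be closed, the memory of a one-pass algorithm on arbitrary streams keeps growing linearly with $w$, up to exponentially long windows.

## 2 Related Works

Sampling transactions is a classical way to mine frequent itemsets [19, 18]. Our upper bound adapts it to area, using sampling levels in the manner of Gibbons and Tirthapura [11]. Neumann and Miettinen [17] recover planted biclusters from a stream under a random graph model.

Liberty et al. [15] prove that sampling is essentially optimal for sketches that answer itemset frequency queries. Their bounds reconstruct the data from the answers to many queries. They do not cover algorithms that output a single approximate optimum, or that make several passes.

The closest streaming bounds concern graphs whose vertices arrive one at a time. Cormode, Dark and Konrad [4] treat cliques and independent sets. Garg, Hastings, Pabbaraju and Sharan [8] show that approximating the largest *balanced* biclique of an $n$-vertex graph within a factor $\alpha$ needs $\tilde\Omega(n^2/(p\alpha^3))$ bits. These bounds are strongest when the hidden structure is small, which is the case where area does not detect it. We know of no earlier near-tight memory bound for the largest tile.

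Our proof builds on several ideas.

- The lattice geometry in Lemma 1 comes from the Ruzsa–Szemerédi graphs of Alon, Moitra and Sudakov [1], which follow Fox and Loh [7]. Goel, Kapralov and Khanna [12] introduced Ruzsa–Szemerédi graphs to streaming. We add the ability to embed an arbitrary sparse pattern, together with control of *all* large rectangles.
- Turning random constraints into bicliques is due to Feige [5]. Amplifying a gap by random products goes back to Berman and Schnitger [3].
- Lemma 5 is a variant of the theorem of Haramaty, Lee and Viola [13] that bounded independence plus noise fools products; see also [6]. Garg, Kothari and Raz [9] prove one-pass bounds for random parity constraints.
- The averaging over instances is an information-theoretic direct sum, as in [2].

## 3 Problem Definition

Let $\Sigma$ be a set of $d$ items. A transaction is a possibly empty subset of $\Sigma$ with at most $m\le d$ items. At time $t$, the window consists of $T_{t-w+1},\dots,T_t$. The frequency $f(I)$ of an itemset $I$ counts the transactions of the window that contain $I$. Its area is $A(I)=|I|f(I)$, and we write $A^*=\max_I A(I)$.

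A *tile* is a closed itemset, meaning that every proper superset has smaller frequency. If $A^*>0$, every itemset of area $A^*$ is a tile.

*Example 1.* The window $abc,\ abce,\ abc,\ ce$ has the tiles $abc$, $c$, $ce$ and $abce$. Their areas are $9,4,4,4$.

**Definition 1 (Approximate Stream Tiling).** An *$\alpha$-estimate* is a number in $[A^*/\alpha,A^*]$. An *$\alpha$-approximate solution* is an itemset of area at least $A^*/\alpha$.

In the lower bounds, an algorithm keeps $M\ge1$ bits between transactions. It knows the current time, and has unlimited computation and free access to a random string. Its output is determined by its final state and that string. A $p$-pass algorithm reads the same $w$ transactions $p$ times in the same order. A sliding window algorithm gives a one-pass algorithm by stopping at its first window.

We write $\log$ for $\log_2$. Besides Hoeffding's inequality, we use two standard Chernoff bounds. If $S$ is a sum of independent $[0,1]$-valued variables with $\mathbb ES\le\mu$, then for $0<\varepsilon\le1$ and $\tau\ge0$,
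$$\Pr(|S-\mathbb ES|>\varepsilon\mu)\le2e^{-\varepsilon^2\mu/3},\qquad \Pr(S>2\mu+\tau)\le e^{-\tau}.\tag{1}$$

## 4 Algorithm

The algorithm rests on a simple observation. Every item has frequency at most $A^*$, so the transactions in the window have total length at most $dA^*$. A sampling rate proportional to $1/A^*$ therefore gives a sample whose size does not depend on $w$. Since $A^*$ changes over time, we keep a sample at each rate $2^{-i}$.

Fix $\varepsilon,\eta\in(0,1/2)$ and put
$$i_{\max}=\lceil\log w\rceil,\qquad \theta=\ln\frac{4(d+1)(i_{\max}+1)}{\eta},\qquad C=\left\lceil\frac{12dm^2\theta}{\varepsilon^2}\right\rceil .$$

**Algorithm 1.** Keep one queue for each level $i=0,\dots,i_{\max}$.

1. When a nonempty $T_t$ arrives, draw $G_t$ with $\Pr(G_t\ge i)=2^{-i}$. Append $T_t$ to every queue of level $i\le G_t$.
2. At each time step, remove expired transactions.
3. While a queue has total length above $C$, evict its oldest transaction. That level is *incomplete* until the evicted transaction leaves the window.
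4. On a query, take the lowest complete level $i$. Let $\hat A(I)$ be $2^i|I|$ times the frequency of $I$ in its queue. Return an itemset maximizing $\hat A$.

**Theorem 1.** *For every fixed stream and every time with $A^*>0$, the following holds with probability at least $1-\eta$. Every itemset satisfies $|\hat A(I)-A(I)|\le\varepsilon A^*$, and Algorithm 1 returns a tile of area at least $(1-2\varepsilon)A^*$.*

*The algorithm uses $O\big(m\min(w,dm\theta/\varepsilon^2)\log^2(2dw)\big)$ bits. An update takes $O(|T_t|+\log 2w)$ expected amortized word operations. A query takes time $2^m$ times a polynomial in the size of the summary.*

*Proof.* Let $\pi=3m^2\theta/(\varepsilon^2A^*)$. Let $i^*$ be the largest $i\ge0$ with $2^{-i}\ge\pi$, or $0$ if there is none. Then $2^{-i^*}<2\pi$. Also $i^*\le i_{\max}$, because $A^*\le wm$.

Consider the samples of the window before any eviction. Level $0$ is exact. At a level $1\le i\le i^*$, apply (1) with $\mu=2^{-i}A^*/|I|$. A nonempty itemset with at most $m$ items has error above $\varepsilon A^*$ with probability at most $2e^{-m\theta}$. There are at most $(d+1)^m$ such itemsets, and all others have zero error. Hence all these levels are accurate with probability at least $1-\eta/2$.

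The sample at level $i^*$ has expected total length at most $2\pi dA^*\le C/2$. Applying (1) to the lengths divided by $m$, the total exceeds $C$ with probability at most $2e^{-C/(6m)}\le\eta/2$. If it does not exceed $C$, level $i^*$ is complete, because evictions remove the oldest transaction first. The query then uses an accurate level.

A maximizer of $\hat A$ thus has area at least $(1-2\varepsilon)A^*$. It equals the intersection of the sampled transactions containing it, since otherwise it could be enlarged. It is therefore closed in the window.

Each queue holds $O(\min(C,wm))$ items, and times can be stored modulo $2w$. A transaction enters at most two queues in expectation. A query can try every subset of every stored transaction. ∎

## 5 Theoretical Analysis

We construct two kinds of i.i.d. streams whose largest areas differ by a polynomial factor, and show that a small memory cannot tell them apart.

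### 5.1 Packing Rectangles

The first lemma packs nearly $s$ rectangles, each nearly $s\times s$, into a square of side slightly more than $s$. A prescribed sparse set of positions in each rectangle belongs to that rectangle alone. Moreover, every large rectangle in the union has at least a quarter of its entries in one of the packed rectangles.

For integers $q,h$, let
$$Q=\{-q,\dots,q\}^h,\qquad s=|Q|,\qquad U=\{-2q,\dots,2q\}^h.$$
For $y\in U$, let $b(y)\in Q$ be its coordinatewise residue modulo $2q+1$. The map $b$ is injective on each translate $z+Q$ with $z\in Q$.

**Lemma 1.** *For every $\lambda\in(0,1)$ there are $q$ and $\gamma\in(0,\lambda)$ such that the following holds for all large $h$. We have $|U|\le s^{1+\lambda}$, and there are $Z,Q_0\subseteq Q$ with $|Z|\ge s^{1-\lambda}$ and the property below, where $X_z=z+Q_0$.*

*Let $G\subseteq Q\times Q$ contain at most $s^\gamma$ pairs with any given first entry. Then there are sets $Y_z\subseteq X_z$, for $z\in Z$, such that:*

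*(i) $|Y_z|\ge s-s^{1-\gamma}$.*

*(ii) If $(x,y)\in X_z\times Y_z$ and $(x-z,b(y))\in G$, then $(x,y)$ lies in no other $X_{z'}\times Y_{z'}$.*

*(iii) If $X\times Y\subseteq\bigcup_z X_z\times Y_z$ and $|X||Y|\ge s^{2-\gamma}$, then some $z\in Z$ has $|X\cap X_z|\ge|X|/2$ and $|Y\cap Y_z|\ge|Y|/2$.*

*Proof.* Choose $q$ with $(2q+1)^\lambda\ge25$. Then $|U|\le2^hs\le s^{1+\lambda}$. Let $Z\subseteq Q$ be a maximal set whose pairwise squared Euclidean distances exceed $16h$. The number of integer vectors of squared norm at most $16h$ is at most
$$e^h\Big(\sum_{i\in\mathbb Z}e^{-i^2/16}\Big)^h\le\big(e(1+4\sqrt\pi)\big)^h\le25^h.$$
By maximality, $|Z|\ge s/25^h\ge s^{1-\lambda}$.

Let $\mu$ be the mean of $\|a\|^2$ over $Q$, and set $Q_0=\{a\in Q:|\|a\|^2-\mu|\le h\}$. Put $\vartheta=2e^{-h/(2q^4)}$. By Hoeffding's inequality, $|Q\setminus Q_0|\le\vartheta s$. Likewise, for each $z\in Q$, at most $\vartheta s$ points $a\in Q$ have $|\langle a,z\rangle|>h$.

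Write $\beta=s^{-\gamma}$. Since $\ln(1/\beta)=\gamma h\ln(2q+1)$, we can choose $\gamma$ so small that, for large $h$,
$$\vartheta\le\beta^2/4,\qquad (2q+1)^2\ln(1/\beta)+\sqrt{2h\ln(4/\beta)}\le\frac{h}{9q^2}.\tag{2}$$
Define
$$Y_z=\{y\in X_z:\ |\langle a,z\rangle|\le h\text{ for every }a\text{ with }(a,b(y))\in G\}.$$

*(i)* At most $\vartheta s+\vartheta s^{1+\gamma}\le\beta s$ points of $z+Q$ are missing from $Y_z$.

*(ii)* Suppose $(x,y)$ also lies in $X_{z'}\times Y_{z'}$. Both $a=x-z$ and $a'=x-z'$ lie in $Q_0$. Since $(a,b(y))\in G$ and $y\in Y_z\cap Y_{z'}$, both $|\langle a,z\rangle|$ and $|\langle a,z'\rangle|$ are at most $h$. Thus
$$\|z-z'\|^2=\|a'\|^2-\|a\|^2-2\langle a,z-z'\rangle\le6h,$$
which forces $z=z'$.

*(iii)* We first find a common centre for $X$ and $Y$. Let $u_i$ and $u_i'$ be the side lengths of their bounding boxes in coordinate $i$, counted in lattice points. Every $x\in X$ and $y\in Y$ satisfy $|x_i-y_i|\le2q$, so $u_i+u_i'\le4q+2$. Hence $u_iu_i'\le(2q+1)^2$.

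Call $i$ *full* if equality holds. In that case both sides are the same interval $o_i+\{-q,\dots,q\}$, with $|o_i|\le q$. In the other coordinates put $o_i=0$; there $u_iu_i'\le(2q+1)^2-1$. We have
$$\beta s^2\le|X||Y|\le\prod_iu_iu_i'\le s^2.$$
It follows that at most $(2q+1)^2\ln(1/\beta)$ coordinates are not full. It also follows that $X$ and $Y$ each have density at least $\beta$ in their bounding boxes.

*Claim.* If $X'\subseteq X$ and $Y'\subseteq Y$ contain at least half of $X$ and $Y$ respectively, then $X'\times Y'$ meets some $X_z\times Y_z$ with $\|z-o\|^2\le3h$.

To prove the claim, let $P$ consist of the $a\in Q_0$ that agree on the full coordinates with $x-o$ for some $x\in X'$. Let $P'$ consist of the $a\in Q$ that agree there with $o-y$ for some $y\in Y'$. Both sets have density at least $\beta/2-\vartheta\ge\beta/4$ in $Q$.

By the bounded differences inequality [16], the Hamming distance from a uniform point of $Q$ to $P$ exceeds its mean by $\tau$ or more with probability at most $e^{-2\tau^2/h}$. The same bound holds below the mean. Applying the lower tail to $P$ and the upper tail to $P'$ shows that some $a\in P$ is within distance $\sqrt{2h\ln(4/\beta)}$ of $P'$.

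By (2), there are therefore $x\in X'$ and $y\in Y'$ that agree with $o+a$ and $o-a$, respectively, outside at most $h/(9q^2)$ coordinates. Choose $z$ with $(x,y)\in X_z\times Y_z$. Each coordinate of $o\pm a-z$ has absolute value at most $3q$. Hence
$$2\|a\|^2+2\|o-z\|^2=\|o+a-z\|^2+\|o-a-z\|^2\le\|x-z\|^2+\|y-z\|^2+2h\le2\mu+4h.$$
Since $\|a\|^2\ge\mu-h$, the claim follows.

Two points within squared distance $3h$ of $o$ are within squared distance $12h$ of each other. So the point $z$ in the claim is the same for all $X'$ and $Y'$. If $X\setminus X_z$ contained half of $X$, taking it as $X'$ would contradict the claim. The same applies to $Y\setminus Y_z$. ∎

### 5.2 Hard Streams

Fix $\delta\in(0,1)$ and apply Lemma 1 with $\lambda=\delta/8$. Take the largest $h$ with $2|U|\le m$. From now on, implicit constants may depend on $\delta$, and $o(1)$ refers to $m\to\infty$, uniformly in $d$ and $w$. Thus $|U|=\Theta(m)$ and $s=\Omega(m^{1-\lambda})$. Set
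$$r=2\lceil4/\gamma\rceil+2,\quad R=\Big\lfloor\frac{\gamma\log s}{100r}\Big\rfloor,\quad \ell=rR,\quad g=2^\ell,\quad n=\lfloor s/g^5\rfloor,\quad L=\lceil s^{\gamma/2}\rceil.$$
Then $g=\Theta(s^{\gamma/100})$ and $g\le s^{\gamma/100}$. Choose a constant $c>0$ such that $m^c\le(3/2)^{R/2}$ for large $m$. Assume $w\ge m$ and $m\le d\le2^{m^c}$. In particular, $\log d\le\sqrt g$.

**Clauses.** A *literal* is a pair $(u,\sigma)\in[n]\times\{\pm1\}$, consisting of a variable and a sign. It is true under $v\in\{\pm1\}^n$ if $\sigma=v_u$. Draw a *layout*, with all entries uniform and independent:

- each $b\in Q$ receives a *signature* of $\ell$ literals;
- each $a\in Q$ receives $\ell$ *lists*, each with $L$ cells holding one variable apiece.

A *clause of type $a$* picks a uniform cell from each list of $a$ and gives signs to these $\ell$ variables. Its positions are split into $R$ blocks of size $r$. In each block, the first $r-1$ signs are uniform. The last sign is fixed by a *parity bit*, which specifies the product of all $r$ signs.

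In a *plain* clause, the parity bits are uniform. In a *$v$-clause*, the parity bit of a block $e$ with variables $u_1,\dots,u_r$ equals
$$\chi_e(v)=v_{u_1}\cdots v_{u_r}$$
with probability $3/4$. All these random choices are independent. Since $r$ is even, all literals of a $v$-clause are false under $v$ with probability $(3/2)^R/g$.

Let $G$ contain $(a,b)$ when a variable in the signature of $b$ occurs in a list of $a$. With probability $1-o(1)$, the layout is *regular*, meaning that it has the following properties. Here $\Lambda$ ranges over all sets of literals and $\rho=|\Lambda|/(2n)$.

- **(R1)** The fraction of signatures contained in $\Lambda$ is within $g^{-2}$ of $\rho^\ell$.
- **(R2)** A plain clause of uniformly random type avoids $\Lambda$ with probability at most $(1-\rho)^\ell+g^{-2}$.
- **(R3)** Each $a$ is the first entry of at most $s^\gamma$ pairs of $G$.

Indeed, (R1) and (R2) concern averages of $s$ independent $[0,1]$-valued variables, with means $\rho^\ell$ and $(1-\rho)^\ell$. By Hoeffding's inequality they fail with probability at most $3\cdot4^ne^{-2s/g^4}=o(1)$. By (1), with probability $1-o(1)$ every variable occurs in at most $2\ell s/n$ signatures. Then (R3) follows from $2\ell^2Ls/n\le s^\gamma$.

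For a regular layout, take the sets $Y_z$ from Lemma 1. Otherwise let them all be empty. The sets $X_z$ do not depend on the layout.

**Clusters.** Let $K_0=\lfloor s^{1-2\lambda}\rfloor$ and $\nu=\lceil3\log s\rceil$. Fix $K_0$ functions $\psi:U\to\{0,1\}$ such that no $\nu$ of them agree on $\nu$ points. Random functions have this property with positive probability, because $(K_0|U|)^\nu2^{-\nu(\nu-1)}<1$.

Take $\lfloor d/(2|U|)\rfloor$ disjoint copies of $U\times\{0,1\}$ inside $\Sigma$. In each, the graphs of the $K_0$ functions are called *clusters*. Each cluster is an itemset naturally identified with $U$. Keep
$$K=\min\big(\lfloor w/|U|\rfloor,\ K_0\lfloor d/(2|U|)\rfloor\big)=\Omega\big(m^{-1-3\lambda}\min(w,dm)\big)\tag{3}$$
clusters. An item lies in at most $K_0$ of them, and an itemset of size at least $\nu$ lies in fewer than $\nu$.

An *instance* is a pair $j=(\kappa,z)$ of a cluster and a point of $Z$. There are $J=K|Z|\le sd$ instances.

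**Transactions.** A transaction has *kind* $(\kappa,x)$ with probability $1/w$, for each cluster $\kappa$ and each $x\in U$. With the remaining probability it is empty.

Given kind $(\kappa,x)$, draw an independent clause of type $x-z$ for every $z\in Z$ with $x\in X_z$. This clause belongs to instance $(\kappa,z)$. The transaction is the following subset of cluster $\kappa$:
$$\bigcup_{z:\,x\in X_z}\{y\in Y_z:\text{ the signature of }b(y)\text{ shares no literal with the clause for }z\}.$$
It has at most $m$ items. Lemma 1(ii) ensures that an item rejected by one clause is not supplied by another:

$(\ast)$ *If $x\in X_z$ and $y\in Y_z$, the transaction contains $y$ exactly when the signature of $b(y)$ shares no literal with the clause for $z$.*

In the *null stream*, all clauses are plain. In the *planted stream*, an instance $j$ and an assignment $v$ are chosen uniformly, once. The clauses of $j$ are $v$-clauses, and all other clauses are plain. Given the layout, and given $(j,v)$ in the planted case, the $w$ transactions are i.i.d.

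In both streams, the probability that some kind occurs more than $g$ times is at most $K|U|/g!\le sd/g!=o(1)$.

### 5.3 Area Bounds

Put $A_0=s^2/g^2$ and $A_1=(3/2)^RA_0/4$.

**Lemma 2.** *With probability $1-o(1)$, the planted stream has $A^*\ge A_1$.*

*Proof.* Fix a regular layout, $j=(\kappa,z)$ and $v$. Let $I$ consist of the $y\in Y_z$, in cluster $\kappa$, for which the signature of $b(y)$ has only true literals. By (R1) and Lemma 1(i),
$$|I|\ge s(g^{-1}-g^{-2})-s^{1-\gamma}\ge s/(2g).$$
Every clause of $j$ with only false literals gives a transaction containing $I$. The number of such clauses is binomial with mean $|X_z|(3/2)^R/g$. By (1), it is at least $s(3/2)^R/(2g)$ with probability $1-o(1)$. ∎

**Lemma 3.** *With probability $1-o(1)$, the null stream has $A^*=O(A_0\log^2s)$.*

*Proof.* Fix a regular layout. For an instance and a literal set $\Lambda$ of density $\rho$, the number of clauses of that instance avoiding $\Lambda$ is binomial. By (R2), its mean is at most $s((1-\rho)^\ell+g^{-2})$. By (1), it exceeds $3s((1-\rho)^\ell+g^{-2})$ with probability at most $e^{-s/g^2}$. Since $J4^ne^{-s/g^2}=o(1)$, we may assume this never happens. We may also assume that every kind occurs at most $g$ times.

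*One instance.* Fix $(\kappa,z)$ and $Y\subseteq Y_z$. Let $\Lambda$ be the union of the signatures of $b(y)$ over $y\in Y$. By (R1), $|Y|\le s(\rho^\ell+g^{-2})$. By $(\ast)$, a transaction of kind $(\kappa,x)$ with $x\in X_z$ contains $Y$ only if its clause for $z$ avoids $\Lambda$. The area of $Y$ among these transactions is therefore at most
$$3s^2(\rho^\ell+g^{-2})\big((1-\rho)^\ell+g^{-2}\big)\le12A_0,\tag{4}$$
since $(\rho(1-\rho))^\ell\le4^{-\ell}=g^{-2}$.

*One cluster.* Fix $\kappa$ and any $Y\subseteq U$. For $0\le i\le\log g$, let $X^{(i)}$ consist of the $x$ for which the number of transactions of kind $(\kappa,x)$ containing $Y$ lies in $[2^i,2^{i+1})$. Then $X^{(i)}\times Y\subseteq\bigcup_zX_z\times Y_z$.

If $|X^{(i)}||Y|<s^{2-\gamma}$, these transactions contribute at most $gs^{2-\gamma}\le A_0$ to the area of $Y$. Otherwise, take $z$ from Lemma 1(iii). By (4) applied to $Y\cap Y_z$, the contribution is at most
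$$2^{i+1}|X^{(i)}||Y|\le8\cdot2^i|X^{(i)}\cap X_z||Y\cap Y_z|\le96A_0.$$
Summing over $i$, each cluster contributes $O(A_0\log s)$ to the area of any itemset.

*All clusters.* An itemset of size at least $\nu$ lies in fewer than $\nu$ clusters, so its area is $O(A_0\log^2s)$. A smaller nonempty itemset has frequency at most $K_0|U|g$. Its area is at most $\nu gs^{2-\lambda}\le A_0$. ∎

### 5.4 Memory Bound

Let $\Delta=\lfloor s/g^{20}\rfloor$ and $H=g^{21}$. Cut the stream into $H$ consecutive segments, each of length at most $2w/H$.

The *skeleton* consists of the layout, the kinds, the chosen cells, and the first $r-1$ signs of each block. It has the same distribution in both streams and is independent of $(j,v)$. Together with the parity bits, it determines the stream.

Given the skeleton, call an instance *good* if two conditions hold:

- each segment contains at most $\Delta$ of its blocks;
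- for uniform $v$, the values $\chi_e(v)$ of its blocks are $\Delta$-wise independent uniform signs.

**Lemma 4.** *Each instance is good with probability $1-o(1)$.*

*Proof.* The number of clauses of the instance in a segment is binomial with mean at most $2s/H$. By (1), with probability $1-o(1)$ every segment has at most $4sR/H\le\Delta$ of its blocks.

For the second condition, fix the kinds, assuming that each occurs at most $g$ times. The instance then has at most $sgR\le sg^2$ blocks. Call a cell used by one of its clauses *private* if no other clause of this instance uses it.

The $r$ cells of a block fail to be private independently, each with probability at most $g/L\le s^{-\gamma/4}$. A block thus has fewer than three private cells with probability at most $2^rs^{-(r-2)\gamma/4}\le2^rs^{-2}$. So with probability $1-o(1)$, every block has three private cells. Fix such a choice of cells. The variables held in the cells are still independent and uniform.

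It suffices to exclude a set of $i$ blocks, with $1\le i\le\Delta$, in which every variable occurs an even number of times. Indeed, every nonempty product of at most $\Delta$ of the $\chi_e(v)$ then has mean zero.

Given $i$ blocks, mark three private cells in each. Reveal the variables in their unmarked cells first, and then those in the marked cells one at a time. If all counts are even, each marked cell showing a new variable is followed by another marked cell showing that variable. So at least $3i/2$ marked cells repeat an earlier variable. This has probability at most $2^{3i}(ri/n)^{3i/2}$. A union bound gives failure probability at most
$$\sum_{i=1}^{\Delta}\Big(\frac{esg^2}{i}\Big)^i8^i\Big(\frac{ri}{n}\Big)^{3i/2}\le\sum_{i\ge1}\Big(\frac{8er^{3/2}sg^2\sqrt\Delta}{n^{3/2}}\Big)^i.$$
The ratio of this series is $O(g^{-1/2})$, so its sum is $o(1)$. ∎

The next lemma is the form of the principle of [13] that we need.

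**Lemma 5.** *Let $\chi$ be a vector of $\Delta$-wise independent uniform signs. Obtain $\xi$ by flipping each coordinate independently with probability $1/4$. Split the coordinates into $H$ parts of size at most $\Delta$. Let $\phi_i$ be a function of part $i$ with values in $[0,2^B]$, and let $\bar\phi_i$ be its mean under uniform signs. Then*
$$\Big|\mathbb E\prod_i\phi_i(\xi)-\prod_i\bar\phi_i\Big|\le H\,2^{BH-\Delta/(2H)}.$$

*Proof.* Let $F_i(\chi)$ be the average of $\phi_i(\xi)$ over the flips. Then $\mathbb E\prod_i\phi_i(\xi)=\mathbb E\prod_iF_i(\chi)$ and $0\le F_i\le2^B$. Averaging multiplies each Fourier coefficient of degree $e$ by $2^{-e}$.

Write $F_i=F_i^{\rm lo}+F_i^{\rm hi}$, where $F_i^{\rm lo}$ contains the terms of degree at most $\Delta/(2H)$. By Parseval's identity, under uniform signs,
$$\|F_i^{\rm lo}\|_2\le2^B,\qquad\|F_i^{\rm hi}\|_2\le2^{B-\Delta/(2H)}.$$
We have
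$$\prod_iF_i-\prod_iF_i^{\rm lo}=\sum_i\Big(\prod_{l<i}F_l^{\rm lo}\Big)F_i^{\rm hi}\Big(\prod_{l>i}F_l\Big).$$
Both $(F_i^{\rm hi})^2$ and $\prod_{l<i}(F_l^{\rm lo})^2$ have degree at most $\Delta$. Their expectations under $\chi$ therefore equal their uniform expectations. Bounding the last product pointwise and applying Cauchy–Schwarz, each summand has expected absolute value at most $2^{BH-\Delta/(2H)}$. Finally, $\prod_iF_i^{\rm lo}$ has degree at most $\Delta$, so its expectation is $\prod_i\bar\phi_i$. ∎

**Lemma 6.** *For a $p$-pass algorithm with $M$ bits, the total variation distance between its outputs on the null and planted streams is at most*
$$\frac{4pMH^3}{J\Delta}+o(1).$$

*Proof.* Fix the skeleton and the algorithm's random string. Let $\xi_{ij}$ be the vector of parity bits of instance $j$ in segment $i$. In the null stream these vectors are independent and uniform.

Let $\tau$ list the memory states at the end of every segment in every pass. It determines the output and has at most $pHM$ bits. Let $\mathcal I_{ij}$ be the mutual information between $\xi_{ij}$ and $\tau$ in the null stream. Independence gives
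$$\sum_{i,j}\mathcal I_{ij}\le pHM.\tag{5}$$

Let $P_0$ be the null distribution of $\tau$. Let $P_j$ be its distribution when $j$ is planted with uniform $v$. For $P_0(\tau)>0$, let $\phi_{ij}^\tau$ be the null conditional density of $\xi_{ij}$ given $\tau$, relative to uniform signs.

An input produces $\tau$ exactly when each segment carries its prescribed starting states to its prescribed ending states. These are separate conditions on the segments. So, in the null stream, the segments remain independent given $\tau$. Planting $j$ changes only the distribution of $(\xi_{1j},\dots,\xi_{Hj})$. Hence
$$\frac{P_j(\tau)}{P_0(\tau)}=\mathbb E_{\rm planted}\prod_i\phi_{ij}^\tau(\xi_{ij}).\tag{6}$$

Put $B=\Delta/(4H^2)$ and replace each density $\phi$ by $\min(\phi,2^B)$. Since $x\log x\ge-1$, its uniform mean drops from $1$ by at most
$$\mathbb E[\phi\,\mathbf 1_{\phi>2^B}]\le\frac{\mathbb E[\phi\log\phi]+1}{B}.$$
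If $j$ is good, Lemma 5 applies to the truncated densities, with error $H2^{-\Delta/(4H)}=o(1)$. Truncation can only decrease (6), so
$$1-\frac{P_j(\tau)}{P_0(\tau)}\le\frac1B\sum_i\big(\mathbb E[\phi_{ij}^\tau\log\phi_{ij}^\tau]+1\big)+H2^{-\Delta/(4H)}.$$
The right side is nonnegative. The $P_0$-average of the positive part of the left side is the distance between $P_0$ and $P_j$. The $P_0$-average of $\mathbb E[\phi_{ij}^\tau\log\phi_{ij}^\tau]$ is $\mathcal I_{ij}$. Since $H/B=o(1)$, the distance is at most $\sum_i\mathcal I_{ij}/B+o(1)$.

Now average over $j$ using (5), and then over the skeleton and the random string. By Lemma 4, instances that are not good contribute $o(1)$. ∎

These lemmas give the main result.

**Theorem 2.** *For every $\delta\in(0,1)$ there are $c>0$ and $m_0$ with the following property. Let $m\ge m_0$, $w\ge m$ and $m\le d\le2^{m^c}$. Suppose a randomized algorithm uses $p$ passes and $M$ bits. Suppose that, for every distribution on transactions of at most $m$ items, it outputs an $m^c$-estimate with probability at least $2/3$ when given $w$ i.i.d. transactions. Then*
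$$pM\ge m^{1-\delta}\min(w,dm).$$
*The same bound holds for algorithms that output an $m^c$-approximate solution.*

*Proof.* The threshold $A_1/m^c$ is at least $(3/2)^{R/2}A_0/4$, which exceeds the bound of Lemma 3 for large $m$. By Lemmas 2 and 3, the estimate reaches this threshold with probability at least $2/3-o(1)$ on the planted stream, and at most $1/3+o(1)$ on the null stream. Lemma 6 and (3) now give
$$pM=\Omega\Big(\frac{J\Delta}{H^3}\Big)=\Omega\Big(\frac{Ks^{2-\lambda}}{g^{83}}\Big)=\Omega\big(Ks^{2-2\lambda}\big)=\Omega\big(m^{1-7\lambda}\min(w,dm)\big).$$
Since $\delta=8\lambda$, this proves the first statement, with a factor $\Omega(m^\lambda)$ to spare.

If the algorithm outputs an itemset, keep its final state and use one more pass to test whether the area of that itemset reaches the threshold. This needs a counter of $O(\log m)$ bits. It increases $pM$ by a factor $O(\log m)$, which the spare factor absorbs. ∎

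Theorems 1 and 2 together determine the memory up to a subpolynomial factor.

**Corollary 1.** *Let $m\to\infty$, with $d,w\ge m$ and $\log(dw)=m^{o(1)}$. Let $1+\Omega(1)\le\alpha\le m^{o(1)}$. The memory needed to output an $\alpha$-approximate solution with probability $2/3$ in each window is*
$$m^{1\pm o(1)}\min(w,dm),$$
*both for arbitrary streams and for i.i.d. streams. If $m=d$ and $w\ge d^2$, this is $d^{3\pm o(1)}$.*

### 5.5 The Second Largest Tile

Theorem 1 estimates every area to within $\varepsilon A^*$, but it does not decide which itemsets are closed. A single transaction can make a very frequent itemset closed. An encoding argument turns this into a bound that keeps growing with $w$.

**Theorem 3.** *There is an absolute constant $c_1>0$ with the following property. Let $\alpha\ge1$, $d\ge m$ and $4\alpha<w\le\exp(c_1m/\alpha^2)$. Consider a one-pass algorithm that, on every window with at least two tiles, reports with probability at least $2/3$ two distinct tiles, each with area at least $1/\alpha$ times the second largest tile area. This algorithm uses $\Omega(wm/\alpha)$ bits.*

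*Proof.* Let $a=\lceil32\alpha\rceil$, $u=\lfloor m/a\rfloor$ and $N=\lfloor w/2\rfloor$. Use the items $[u]\times[a]$. By (1), two random functions from $[u]$ to $[a]$ agree in more than $2u/a$ places with probability at most $2e^{-u/(3a)}$. For small enough $c_1$, the assumptions therefore give $N$ functions whose graphs $C_1,\dots,C_N$ pairwise share at most $2u/a$ items. They also force $u$ to exceed any prescribed constant.

Choose independent uniform subsets $S_j\subset C_j$ of size $\lceil u/2\rceil$. Present $S_1,\dots,S_N$, followed by $w-N$ copies of some $C_j$. Both $C_j$ and $S_j$ are tiles, since they are transactions, and both have area at least $uw/4$.

A tile of positive area is the intersection of the transactions containing it. Any other such tile thus has frequency one, or lies in two different sets $C_i$. Its area is at most $\max(u,2uw/a)<uw/(4\alpha)$. The only correct output is therefore $\{C_j,S_j\}$.

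So, for each $j$, the state after the first $N$ transactions and the random string allow $S_j$ to be recovered with probability at least $2/3$. By Fano's inequality, given the random string, this state carries at least $\frac23\log\binom{u}{\lceil u/2\rceil}-1=\Omega(u)$ bits of information about each $S_j$. The sets $S_j$ are independent, so $M=\Omega(Nu)=\Omega(wm/\alpha)$. ∎

## 6 Conclusions and Future Works

In the range of Corollary 1, approximating the largest tile takes essentially $m\cdot\min(w,dm)$ bits, and sampling transactions attains this. No pruning rule or other summary can save a polynomial factor in the worst case. This remains true for i.i.d. transactions, a subpolynomial approximation factor and a subpolynomial number of passes. For two or more closed tiles on arbitrary streams, one-pass memory grows linearly with the window throughout the range of Theorem 3.

Several questions remain. Our exponent $c$ shrinks quickly with $\delta$, so the tradeoff for large approximation factors is open. We do not know whether the factor $\varepsilon^{-2}$ in Theorem 1 is necessary. Finally, when $w$ is much larger than $dm$, our hard distributions produce mostly empty transactions. It would be interesting to know how much memory can be saved when a long i.i.d. window consists entirely of long transactions.
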